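\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ep}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
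\allowdisplaybreaks

\title{\LARGE\bf LQR with Tracking: Mirror Probing and the\\ Optimal Number of Zeroth-order Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Linear Quadratic Regulator (LQR) tracking problem when the dynamics are unknown and only total costs are observed, two at a time from a common random initial state. Ren, Zhong and Li proved that, with mini-batches of size $m$ and policies of dimension $d$, accuracy $\ep$ is reached in $\tilde O(d/(m\ep)+d)$ iterations with probability $3/4$. For a zero target, the best known rate is $O(\log(1/\ep))$. We show that $O(1+\log(1/\ep)/\log(ms))$ iterations suffice with high probability, where $s$ is the amplitude of a constant probing input and $ms$ exceeds a threshold independent of $\ep$. This holds for a nonzero target, known cost matrices and at least three states. We prove a matching lower bound for all adaptive algorithms. With $m=1$, the total number of cost evaluations is $o(\log(1/\ep))$ as soon as $s\to\infty$. If three costs may share an initial state, finitely many small probes give the exact optimum.
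\end{abstract}

\section{Introduction}
Zeroth-order methods learn a controller from the costs of the policies they try, and LQR is the standard problem on which their efficiency is measured \cite{fazel,malik,mzsj}. We consider the version with a target $x^*$. The state is $x_t\in\bbR^n$, the input is $u_t\in\bbR^k$, the discount factor is $\gamma\in(0,1)$, and the problem is
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\displaystyle\min_{K,\tilde K}& J:=\displaystyle\bbE\Big[\sum_{t\ge0}\gamma^t\big((x_t-x^*)^\top Q(x_t-x^*)+u_t^\top Ru_t\big)\Big]\\[2pt]
\text{s.t.}& x_{t+1}=Ax_t+Bu_t,\quad u_t=Kx_t+\tilde Kx^*,\quad x_0\sim N(0,\Sigma).
\end{array}
\end{equation}
Ren, Zhong and Li \cite{rzl} proved that $J$ is gradient dominated and locally smooth. Their main theorem, proved for bounded initial states, concerns two-point policy gradient with mini-batch size $m$. Up to problem constants, it gives an $\ep$-optimal policy after $\tilde O(d/(m\ep)+d)$ iterations with probability $3/4$, where $d=2nk$. They also observe that the benefit of a larger batch saturates, since the step size cannot grow indefinitely.

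We ask how many iterations are really needed for a given batch size. The answer involves a second resource that is particular to tracking. The term $\tilde Kx^*$ is a constant input, and the learner can use it to probe the system. We write $s$ for the amplitude of this probe.

\subsection{Our contributions}
First, we give a two-point algorithm whose optimality gap after $T$ iterations is at most
\[
\Big(\frac{C\log(e/\delta)}{s\sqrt m}\Big)^{2T}
\]
with probability $1-\delta$, provided that the base is less than one (Theorem~\ref{thm:upper}). Each iteration uses $O(n(n+k))$ mini-batches. The speedup in $m$ never saturates, even if all queries stay in the sublevel set used in \cite{rzl}. The speedup in $s$ takes the total number of queries below $\log(1/\ep)$.

Second, we prove that near every controllable single-input system with $n\ge3$, any algorithm leaves a gap of $(ms)^{-O(T)}$ (Theorem~\ref{thm:lower}). For large $ms$, the worst-case number of iterations is therefore $\Theta(1+\log(1/\ep)/\log(ms))$.

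Third, we show that $2n(n+k)+1$ three-point queries near the initial policy determine the optimum exactly (Corollary~\ref{cor:three}). By the lower bound, three cannot be replaced by two.

These upper bounds fit a model to the costs, and they use the cost matrices. Our last result is a model-free method for arbitrary $n$ and $x^*$. It attains the same dependence on $m$, up to an additive $\log\log(1/\ep)$ (Theorem~\ref{thm:free}).

\subsection{Related work}
For a zero target, Fazel et al.\ \cite{fazel} proved global convergence of policy gradient. Malik et al.\ \cite{malik} obtained $\tilde O(1/\ep^2)$ one-point and $\tilde O(1/\ep)$ two-point evaluations, and Li and Xie \cite{lixie} recently obtained the latter rate with high probability. The closest results, and the fastest we know, are those of Mohammadi et al.\ \cite{mzsj,msj}, in which two-point random search uses $O(\log(1/\ep))$ iterations and evaluations. General two-point lower bounds \cite{duchi} and round lower bounds \cite{loginov} concern other function classes and do not apply to \eqref{eq:problem}.

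A second line of work uses state measurements, for regulation \cite{mog} and for tracking \cite{kang}. Sufficiently rich state trajectories of \eqref{eq:problem} reveal $(A,B)$ by linear algebra. Like the algorithm of \cite{rzl}, ours use total costs only.

Our proofs borrow several ideas. That different gains can share a Lyapunov matrix is familiar from covariance control \cite{skelton}. We also use the Fam--Meditch description of the stability domain \cite{fam}, Sontag's dimension count for generic experiments \cite{sontag}, and the total variation method of Nourdin and Poly \cite{np}.

\subsection{Notations}
We write $\norm\cdot$ for the Euclidean norm of a vector, of the entries of a matrix, or of the coefficients of a polynomial. The space of real polynomials of degree at most two on $\bbR^n$ is $\cP$, and $f^\circ:=f-f(0)$. The pseudoinverse of $X$ is $X^+$. Positive constants $c,C,C_i$ may depend on the problem data, including the dimensions, but never on $m,s,T,\ep,\delta$.

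\section{Problem Setup}
We write a policy as $\pi=(K,g)$, with $\pi(x)=Kx+g$. If $x^*\ne0$, any offset $g$ is realized by $\tilde K=g(x^*)^\top/\norm{x^*}^2$. A system is a pair $\theta=(A,B)$, and $\theta_\star$ is the true one. The gain $K$, or the policy, is \emph{stable} if $\sqrt\gamma(A+BK)$ has spectral radius less than one. Let $V_\pi(x)$ be the total cost from $x_0=x$, so that $J(\pi)=\bbE V_\pi(x_0)$.

A \emph{$p$-point query} submits $p$ policies and receives their values $V_\pi(x_0)$ at one fresh, unobserved $x_0\sim N(0,\Sigma)$. An \emph{iteration} is a collection of queries that are all chosen before any of them is answered. The first two assumptions are those of \cite{rzl}.

\begin{assumption}\label{as:1}
The system is controllable, and $Q,R,\Sigma\succ0$.
\end{assumption}
\begin{assumption}\label{as:2}
A stable policy $\pi_0=(K_0,g_0)$ is given.
\end{assumption}
Given $r>0$, let $\Omega$ be the open set of controllable systems for which every $K$ with $\norm{K-K_0}\le r$ is stable.
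\begin{assumption}\label{as:3}
The target is nonzero. The learner knows $Q,R,\gamma,x^*$, a radius $r$, and a compact set $\Theta\subset\Omega$ containing $\theta_\star$.
\end{assumption}
The set $\Theta$ need not be small. It can be defined by any upper bounds on $\norm\theta$ and on the matrix $P_{K_0}$ below, together with a positive lower bound on the least singular value of the controllability matrix. A suitable $r$ then exists by compactness.

\section{Cost landscape of the LQR tracking problem}
For stable $\pi$, put $\cT_\pi f(x)=f(x)-\gamma f(Ax+B\pi(x))$. On $\cP$ this operator is block triangular with respect to degree. Its eigenvalues are $1-\gamma$, $1-\gamma\lambda_i$ and $1-\gamma\lambda_i\lambda_j$, where the $\lambda_i$ are those of $A+BK$. Hence it is invertible. With $c(x,u)$ denoting the stage cost, $\cT_\pi V_\pi(x)=c(x,\pi(x))$, so
\[
V_\pi(x)=x^\top P_Kx+2x^\top q_\pi+V_\pi(0)
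\]
has coefficients rational in $(\theta,\pi)$. Define
\[
H_K=R+\gamma B^\top P_KB,\qquad C_K=RK+\gamma B^\top P_K(A+BK),\qquad d_\pi=H_Kg+\gamma B^\top q_\pi .
\]
Expanding around $u=\pi(x)$ gives the usual advantage identity \cite{fazel,rzl}:
\begin{equation}\label{eq:adv}
c(x,u)+\gamma V_\pi(Ax+Bu)-V_\pi(x)=\ell^\top(H_K\ell+2C_Kx+2d_\pi),\qquad \ell=u-\pi(x).
\end{equation}
If $u=\pi'(x)$ for a stable $\pi'$, the left side equals $\cT_{\pi'}(V_{\pi'}-V_\pi)(x)$.

The optimal policy $\pi^\opt(\theta)$ is the unique stable solution of $C_K=0$, $d_\pi=0$. By \eqref{eq:adv}, it minimizes $V_\pi(x)$ for every $x$, and
\begin{equation}\label{eq:growth}
J(\pi)-J^\opt\ge\sigma_{\min}(R)\,\bbE\norm{\pi(x_0)-\pi^\opt(x_0)}^2\ge c\norm{\pi-\pi^\opt}^2 .
\end{equation}
Since $\nabla_\pi V_\pi$ vanishes at the optimum, the derivative of $(C_K,d_\pi)$ with respect to $(K,g)$ there is multiplication by $H_K$. The implicit function theorem shows that $\pi^\opt(\theta)$ is smooth.

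We now introduce the two objects behind our algorithm. The \emph{step cost} $M_\theta(K,v)$ is the cost of the policy $(K,v)$ when the initial state and the target are both zero. Trajectories are linear in the initial state and the offset. Therefore $V_{(K,g+\varsigma v)}(x)$ is a polynomial of degree at most two in $(x,\varsigma)$, and its coefficient of $\varsigma^2$ is $M_\theta(K,v)$. In particular, for every $x$,
\begin{equation}\label{eq:second}
V_{(K,g+sv)}(x)+V_{(K,g-sv)}(x)-2V_{(K,g)}(x)=2s^2M_\theta(K,v).
\end{equation}

\begin{lemma}[Mirror policy]\label{lem:mirror}
Let $\pi$ be stable and $v\neq0$. The \emph{mirror of $\pi$ along $v$},
\[
\pi^\dagger(x):=\pi(x)-\frac{2vv^\top(C_Kx+d_\pi)}{v^\top H_Kv},
\]
is stable, and $V_{\pi^\dagger}(x)=V_\pi(x)$ for every $x$.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:adv} vanishes at $u=\pi^\dagger(x)$. The quadratic terms then give
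$P_K=Q+K^{\dagger\top}RK^\dagger+\gamma(A+BK^\dagger)^\top P_K(A+BK^\dagger)$,
so $K^\dagger$ is stable by Lyapunov's criterion. Finally $\cT_{\pi^\dagger}(V_{\pi^\dagger}-V_\pi)=0$.
\end{proof}

Since $d_\pi$ is affine in $g$, the mirror of $(K,g+\varsigma v)$ along $v$ has the form $(K^\dagger,g^\dagger+\varsigma v^\dagger)$, with $v^\dagger$ a multiple of $v$. Comparing coefficients of $\varsigma^2$ gives $M_\theta(K^\dagger,v^\dagger)=M_\theta(K,v)>0$. The sensitivity of this equality to a change of system is the row vector
\[
\Gamma_\theta(K,v):=\nabla_{\theta'}\big[M_{\theta'}(K^\dagger,v^\dagger)-M_{\theta'}(K,v)\big]_{\theta'=\theta},
\]
where $(K^\dagger,v^\dagger)$ is computed in $\theta$ and held fixed. Let $\cU=\{(K,v):\norm{K-K_0}<r,\ 0<\norm v<1\}$.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\theta\neq\hat\theta$ belong to $\Omega$, and let $\dot\theta\ne0$. None of the following rational functions vanishes identically on $\cU$:
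\[
\text{(a) } M_\theta-M_{\hat\theta};\qquad \text{(b) } (\nabla_\theta M_\theta)\dot\theta;\qquad \text{(c) } \Gamma_\theta\dot\theta,\ \text{ provided } n\ge3 .
\]
\end{proposition}
The proof is in Appendix~\ref{app:rigid}. It rests on the fact that the step cost blows up exactly at the boundary of the set of stable gains, and this set has very few affine symmetries.

Let $N=2n(n+k)+1$. A \emph{design} consists of independent uniform points $(K_j,v_j)\in\cU$, $1\le j\le N$. Let $\mathbf M(\theta)$ be the vector with entries $M_\theta(K_j,v_j)$, and $\mathbf\Gamma(\theta)$ the matrix with rows $\Gamma_\theta(K_j,v_j)$.

\begin{proposition}[Finitely many probes suffice]\label{prop:design}
For almost every design, $\mathbf M$ is injective on $\Omega$, and
\[
\norm{\theta-\hat\theta}\le C\norm{\mathbf M(\theta)-\mathbf M(\hat\theta)}\qquad(\theta,\hat\theta\in\Theta).
\]
If $n\ge3$, then also $\mathbf\Gamma(\theta)^+\mathbf\Gamma(\theta)=I$ and $\norm{\mathbf\Gamma(\theta)^+}\le C$ on $\Theta$.
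\end{proposition}
\begin{proof}
We count dimensions as in \cite{sontag}; see \cite{bcr} for the dimension of semialgebraic sets. In each case of Proposition~\ref{prop:rigid}, the pair $(\theta,\hat\theta)$ or $(\theta,\dot\theta)$ ranges over a semialgebraic set of dimension $N-1$. For a fixed pair, the designs at all of whose points the function vanishes form a set of dimension at most $N(\dim\cU-1)$. The union over all pairs thus has dimension less than $N\dim\cU$, and is null.

For the remaining designs, $\mathbf M$ is injective. Its Jacobian, and $\mathbf\Gamma$ if $n\ge3$, have full column rank throughout $\Omega$. The bound on $\mathbf\Gamma^+$ follows by compactness. If the displayed inequality failed, there would be convergent sequences $\theta_i\ne\hat\theta_i$ in $\Theta$ with $\norm{\mathbf M(\theta_i)-\mathbf M(\hat\theta_i)}=o(\norm{\theta_i-\hat\theta_i})$. Their limits agree by injectivity. A limit of their normalized differences then lies in the kernel of the Jacobian, which is impossible.
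\end{proof}

\section{Algorithm design}
\subsection{Background on two-point estimates}
The estimators of \cite{malik,mzsj,rzl} compare two nearby policies, so that most of the randomness of $x_0$ cancels. We instead compare a policy with its mirror under the current model. If the model is correct, the difference is zero for every $x_0$. Otherwise, both signal and noise are proportional to the model error. The signal grows like $s^2$, and the noise of a mini-batch only like $s/\sqrt m$. One linear correction therefore divides the error by about $s\sqrt m$.

\subsection{Proposed algorithm: mirror probing}
Let $\pi_{j,i}=(K_j,g_0+isv_j)$ for $1\le j\le N$ and $i\in\{-1,0,1\}$. Given numbers $y_{j,i}$, define
\begin{equation}\label{eq:Y}
Y_j=\frac{y_{j,1}+y_{j,-1}-2y_{j,0}}{2s^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{Mirror probing for LQR tracking}\label{alg}
\DontPrintSemicolon
Given: number of iterations $T$, mini-batch size $m$, amplitude $s$, the set $\Theta$, and a design.\;
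Let $y_{j,i}$ be the average of $m$ one-point queries at $\pi_{j,i}$. Form $Y$ by \eqref{eq:Y}.\;
Choose $\theta_1\in\arg\min_{\theta\in\Theta}\norm{\mathbf M(\theta)-Y}$.\;
\For{$t=1,\dots,T-1$}{
Compute the mirror $\pi^\dagger_{j,i}$ of $\pi_{j,i}$ along $v_j$ in the model $\theta_t$.\;
Let $y_{j,i}$ be the average of $V_{\pi^\dagger_{j,i}}(x_0)-V_{\pi_{j,i}}(x_0)$ over $m$ two-point queries. Form $Y$ by \eqref{eq:Y}.\;
Let $\theta_{t+1}$ be a point of $\Theta$ nearest to $\theta_t+\mathbf\Gamma(\theta_t)^+Y$.\;
}
\Return{$\pi^\opt(\theta_T)$}
\end{algorithm}

\begin{itemize}[leftmargin=12pt]
\item\emph{First iteration (Lines 2 and 3).} This is the only nonconvex fit to the data. It uses no shared initial states.
\item\emph{Mirror queries (Lines 5 and 6).} The mirror may be far from $\pi_{j,i}$, but it has nearly the same cost. If an infinite cost is observed, the run stops and counts as a failure.
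\item\emph{Update (Line 7).} This is a Gauss--Newton step, and it requires no step size.
\end{itemize}

\section{Main results}
\subsection{Convergence of Algorithm~\ref{alg}}
\textbf{Preliminaries.} Fix a design satisfying Proposition~\ref{prop:design}. Put
\[
J_{r,s}=\max\{J(K,g):\norm{K-K_0}\le r,\ \norm{g-g_0}\le s\}.
\]
This quantity is $O(1+s^2)$, and it tends to $J(\pi_0)$ as $r,s\to0$.

\begin{theorem}[Convergence of mirror probing]\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and let $n\ge3$. There is a constant $C$, depending only on $(\Theta,Q,R,\Sigma,\gamma,x^*,\pi_0,r)$ and the design, with the following property. Let $m\ge1$, $s\ge r$ and $\delta\in(0,1)$ satisfy
\[
\alpha:=\frac{C\log(e/\delta)}{s\sqrt m}<1 .
\]
Then, with probability at least $1-\delta$,
\[
J(\pi^\opt(\theta_T))-J^\opt\le\alpha^{2T}\qquad\text{for all }T\ge1,
\]
and every queried policy is stable with expected cost at most $2J_{r,s}$. For $T=1$ the statement holds for all $n$.
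\end{theorem}

Each iteration makes $3Nm$ queries. Substituting parameters gives the following bounds.

\begin{corollary}[Iteration and sample complexity]\label{cor:complexity}
For $\ep\in(0,1)$, accuracy $\ep$ is reached with probability $1-\delta$ in each of these regimes.
\begin{enumerate}[(i)]
\item With $s=r$ and $m\ge\max\{2,(C\log(e/\delta)/r)^4\}$, after $\lceil2\log(1/\ep)/\log m\rceil$ iterations. For small $r$, all queries lie in $\{J\le10J(\pi_0)\}$.
\item With $m=1$ and $s\ge\max\{2,r,(C\log(e/\delta))^2\}$, after a total of
\[
\big(6n(n+k)+3\big)\Big\lceil\frac{\log(1/\ep)}{\log s}\Big\rceil\quad\text{queries.}
\]
\item With $T=1$ and $s=r$, after $O(\log^2(e/\delta)/\ep)$ one-point queries.
\end{enumerate}
\end{corollary}

\paragraph{Dependence on $\ep$.} In (ii), the problem constants affect only the minimum amplitude. If $s\to\infty$ as $\ep\to0$, however slowly, the number of queries is $o(\log(1/\ep))$. If $s=\ep^{-a}$ for a fixed $a>0$, it is bounded. The price is that a probe costs $O(s^2)$.

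\paragraph{Optimality in $m$ and $s$.} The next theorem is proved in Appendix~\ref{app:lower}. Its learner may know everything except one scalar parameter of $A$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k=1$ and $n\ge3$, and let $(A,B)$ satisfy Assumption~\ref{as:1}. Fix a neighborhood of $(A,B)$ and a compact set $\mathcal K$ of gains that are stable for $(A,B)$. There is a constant $C$ such that the following holds for all $m,T\ge1$ and $s\ge2$. Consider any randomized algorithm that runs $T$ iterations of $m$ two-point queries, with policies in $\mathcal K\times[-s,s]$. For some system in the neighborhood, its output $\hat\pi$ satisfies
\[
\bbP\big(J(\hat\pi)-J^\opt\ge(ms)^{-CT}\big)\ge\tfrac12 .
\]
\end{theorem}

If $\Theta$ is a small ball, Algorithm~\ref{alg} belongs to this class, with $m$ and $s$ multiplied by constants. The two theorems thus match up to a constant factor in $T$ once $ms$ is large.

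\paragraph{A third evaluation.} Theorem~\ref{thm:lower} rules out finite termination with bounded two-point queries. One more point makes it possible.

\begin{corollary}[Exact recovery]\label{cor:three}
Under Assumptions~\ref{as:1}--\ref{as:3}, for every $n$ and every $s>0$, the $N$ three-point queries $(\pi_{j,-1},\pi_{j,0},\pi_{j,1})$ determine $\theta_\star$ and the optimal policy exactly, whatever their initial states.
\end{corollary}
\begin{proof}
By \eqref{eq:second} the answers determine $\mathbf M(\theta_\star)$, and $\mathbf M$ is injective.
\end{proof}

\paragraph{A model-free variant.} Most of the speedup in $m$ survives without Assumption~\ref{as:3}. The method below does not use $Q$, $R$ or a model. As in \cite{rzl}, its tuning parameters depend on problem constants. Appendix~\ref{app:free} gives the method and the proof.

\begin{theorem}[Model-free speedup]\label{thm:free}
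Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $n$ and $x^*$ arbitrary. There are a constant $C$ and a method that uses $O(n^2k^2)$ two-point mini-batches and at most one linear solve per iteration, such that the following holds for $\ep,\delta\in(0,1)$. If
\[
\alpha:=\frac{C\log(eT/\delta)}{\sqrt m}<1,\qquad T\ge C+\log_2\log(e/\ep)+\frac{\log(1/\ep)}{2\log(1/\alpha)},
\]
then with probability at least $1-\delta$ the output is $\ep$-optimal and all queries lie in $\{J\le10J(\pi_0)\}$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}
The argument has three steps: we control the sampling noise, derive a recursion for the model error, and solve it. Write $\nu=1/(s\sqrt m)$ and $D_t=\norm{\theta_t-\theta_\star}$.

\emph{Step 1: sampling noise.} Draw all initial states in advance. For one mini-batch, let $\bar x$ and $\hat\Sigma$ be the averages of $x_0$ and $x_0x_0^\top$. Let $\xi_t$ be the sum of $\sqrt m(\norm{\bar x}+\norm{\hat\Sigma-\Sigma})$ over the $3N$ mini-batches of iteration $t$. The $\xi_t$ are independent. By Bernstein's inequality for sub-exponential variables \cite[Section 2.8]{vershynin}, $\bbE e^{\xi_t/C_0}\le2$ with $C_0$ independent of $m$. Markov's inequality gives
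\[
\bbP\Big(\sum_{i\le t}\xi_i>C_0(2t+\log(1/\delta))\Big)\le\delta(2/e^2)^t .
\]
Summing over $t$, we find that with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\nu\sum_{i\le t}\xi_i\le at\quad\text{for all }t\ge1,\qquad a:=2C_0\nu\log(e/\delta).
\end{equation}

Suppose that in iteration $t$ each $y_{j,i}$ is a mini-batch average of $w(x_0,is)$, where $w(x,\varsigma)$ has degree at most two. Let $w_2$ be its coefficient of $\varsigma^2$. If $(\bar x,\hat\Sigma)$ were $(0,\Sigma)$ in all three mini-batches, $Y_j$ would equal $w_2$. Since $s\geq r$,
\begin{equation}\label{eq:noise}
|Y_j-w_2|=O\Big(\norm w\frac{1+s}{s^2\sqrt m}\,\xi_t\Big)=O(\norm w\,\nu\xi_t).
\end{equation}

\emph{Step 2: the recursion.} In the first iteration, $\norm w=O(1)$ and $w_2=M_{\theta_\star}(K_j,v_j)$. By the choice of $\theta_1$, we have $\norm{\mathbf M(\theta_1)-\mathbf M(\theta_\star)}\le2\norm{Y-\mathbf M(\theta_\star)}$. Proposition~\ref{prop:design} now gives $D_1=O(\nu\xi_1)$.

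For $\hat\theta\in\Theta$, the gains $K_j$, $K_j^\dagger(\hat\theta)$ and $K^\opt(\hat\theta)$ are stable for $\hat\theta$ and continuous in $\hat\theta$. By compactness, there is $\varrho>0$ such that they are stable for every $\theta$ with $\norm{\theta-\hat\theta}\le\varrho$. For such a pair, compute the mirror of $(K_j,g_0+\varsigma v_j)$ in $\hat\theta$. Let $w(x,\varsigma)$ be the value of the mirror minus that of the original policy, both evaluated in $\theta$.

The coefficients of $w$ are smooth in $(\hat\theta,\theta)$. By Lemma~\ref{lem:mirror}, all of them vanish when $\theta=\hat\theta$. At $(\hat\theta,\theta)=(\theta_t,\theta_\star)$ with $D_t\le\varrho$, Taylor's theorem therefore gives
\begin{equation}\label{eq:taylor}
\norm w=O(D_t),\qquad w_2=\Gamma_{\theta_t}(K_j,v_j)(\theta_\star-\theta_t)+O(D_t^2).
\end{equation}
Apply \eqref{eq:noise} and Proposition~\ref{prop:design}. Passing to a nearest point of $\Theta$ at most doubles the distance to $\theta_\star$. Hence, for some $C_1\ge1$,
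\begin{equation}\label{eq:rec}
D_1\le C_1\nu\xi_1,\qquad D_{t+1}\le C_1(D_t+\nu\xi_{t+1})D_t\quad\text{if }D_t\le\varrho .
\end{equation}

\emph{Step 3: conclusion.} Take the constant $C$ of the theorem so large that $\alpha<1$ implies $C_1a\le\varrho$ and $4C_1^3a\le1$. On the event \eqref{eq:event} we claim that
\[
D_t\le\min\{C_1a,\,(2C_1^2a)^t\}\qquad\text{for all }t\ge1 .
\]
This is true for $t=1$. If it is true up to $t$, then \eqref{eq:rec} and the inequality of arithmetic and geometric means give
\[
D_{t+1}\le\prod_{i=1}^{t+1}C_1(C_1a+\nu\xi_i)\le(2C_1^2a)^{t+1}\le4C_1^4a^2\le C_1a .
\]
This proves the claim.

The map $\pi^\opt$ is Lipschitz on $\Theta$. In the true system, $\cT_{\pi^\opt(\theta_T)}^{-1}$ is uniformly bounded, because $D_T\le\varrho$. Identity \eqref{eq:adv} at the true optimum thus bounds the gap by $C_2D_T^2$, with $C_2\ge1$. This is at most $\alpha^{2T}$ for large $C$.

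Finally, $J(\pi_{j,i})\le J_{r,s}$, and \eqref{eq:taylor} shows that a mirror costs at most $O(D_t(1+s^2))$ more. Since $J(K,g)\ge\tr(Q\Sigma)+g^\top Rg$, we have $J_{r,s}\ge c(1+s^2)$. Enlarging $C$ makes the excess at most $J_{r,s}$. \qed

\section{Conclusion and future work}
We have determined how the number of two-point iterations for LQR tracking depends on the accuracy, the batch size and the probing amplitude. Some questions remain open. The constant in Theorem~\ref{thm:upper} comes from compactness and may be very large for poorly controllable systems. We do not give a polynomial-time method for the fit in Line 3, and we make no claim of optimality in the dimensions. It would also be natural to extend Theorem~\ref{thm:upper} to $n\le2$, and Theorem~\ref{thm:lower} to every multi-input system.

\begin{thebibliography}{99}\small
\bibitem{rzl} Z. Ren, A. Zhong, N. Li. LQR with tracking: a zeroth-order approach and its global convergence. arXiv:2011.01815, 2020.
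\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. \emph{ICML}, 2018.
\bibitem{malik} D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett, M. Wainwright. Derivative-free methods for policy optimization: guarantees for linear quadratic systems. \emph{JMLR} 21, 2020.
\bibitem{mzsj} H. Mohammadi, A. Zare, M. Soltanolkotabi, M. Jovanovi\'c. Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem. \emph{IEEE Trans. Automat. Control} 67, 2022.
\bibitem{msj} H. Mohammadi, M. Soltanolkotabi, M. Jovanovi\'c. On the linear convergence of random search for discrete-time LQR. \emph{IEEE Control Systems Letters} 5, 2021.
\bibitem{lixie} Y. Li, C. Xie. (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712, 2026.
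\bibitem{duchi} J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{loginov} T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
\bibitem{mog} A. Neshaei Moghaddam, A. Olshevsky, B. Gharesifard. Sample complexity of the linear quadratic regulator: a reinforcement learning lens. \emph{JMLR} 26, 2025.
\bibitem{kang} S. Kang, K. You. Direct data-driven linear quadratic tracking via policy optimization. arXiv:2605.15563, 2026.
\bibitem{skelton} R. Skelton, T. Iwasaki, K. Grigoriadis. \emph{A Unified Algebraic Approach to Linear Control Design}. Taylor \& Francis, 1998.
\bibitem{fam} A. Fam, J. Meditch. A canonical parameter space for linear systems design. \emph{IEEE Trans. Automat. Control} 23, 1978.
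\bibitem{sontag} E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 2002.
\bibitem{np} I. Nourdin, G. Poly. Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.} 123, 2013.
\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{heymann} M. Heymann. Comments on ``On pole assignment in multi-input controllable linear systems''. \emph{IEEE Trans. Automat. Control} 13, 1968.
\bibitem{wilson} G. Wilson. Factorization of the covariance generating function of a pure moving average process. \emph{SIAM J. Numer. Anal.} 6, 1969.
\bibitem{cw} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\bbR^n$. \emph{Math. Res. Lett.} 8, 2001.
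\bibitem{meng} S. Y. Meng, S. Vaswani, I. Laradji, M. Schmidt, S. Lacoste-Julien. Fast and furious convergence: stochastic second order methods under interpolation. \emph{AISTATS}, 2020.
\end{thebibliography}

\begin{appendices}

\section{Rigidity of the step cost}\label{app:rigid}
We prove Proposition~\ref{prop:rigid}. The three functions are rational. If one vanishes on $\cU$, it therefore vanishes for every $v\ne0$ and every $K$ that is stable for the systems involved.

\subsection{Single-input slices}
Put $\beta=\sqrt\gamma$ and fix $(K,v)\in\cU$. The corresponding \emph{slice} consists of the gains $K+vc^\top$, $c\in\bbR^n$. Define
\begin{gather*}
L=\beta(A+BK),\qquad b=\beta Bv,\qquad y(z)=\adj(zI-L)b,\\
p_c(z)=\det(zI-L-bc^\top)=p_0(z)-c^\top y(z).
\end{gather*}
Heymann's lemma \cite{heymann} states that if $(A,B)$ is controllable and $Bv\ne0$, then $(A+BK,Bv)$ is controllable for some $K$. The controllability determinant of $(L,b)$ is thus a nonzero polynomial in $(K,v)$. We use only the open dense set of slices where it does not vanish.

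On such a slice, $c\mapsto p_c$ is an affine bijection onto the monic real polynomials of degree $n$. It determines
\begin{equation}\label{eq:markov}
y(z)/p_0(z)=\sum_{j\ge0}z^{-j-1}L^jb,
\end{equation}
and hence determines $(L,b)$.

Let $\cS$ be the set of these polynomials whose roots lie in the open unit disc. We call any monic real polynomial with this root property stable. Let $\int$ denote the average over the unit circle. On the circle, with $^*$ denoting conjugate transpose, put
\[
\phi=y^*Qy+(Ky+vp_0)^*R(Ky+vp_0),\qquad \psi=\phi/|z-\beta|^2 .
\]
These functions are positive, since $p_0\in\cS$. They are invariant under $z\mapsto\bar z$ and extend analytically to a neighborhood of the circle.

Run the policy $(K+vc^\top,v)$ from $x_0=0$. The $z$-transforms of $\beta^tx_t$ and $\beta^tu_t$ are $\frac z{z-\beta}\,y/p_c$ and $\frac z{z-\beta}(Ky+vp_0)/p_c$. By Parseval's identity,
\begin{equation}\label{eq:mu}
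M_\theta(K+vc^\top,v)=\mu(p_c)\quad\text{for }p_c\in\cS,\qquad \mu(p):=\int\frac\psi{|p|^2}.
\end{equation}
We shall also use $\chi(p):=\int\phi/|p|^2$.

\subsection{The stability domain}
Multiplying all roots by a common positive factor shows that $\cS$ is connected and is the interior of its closure $\bar\cS$. Let $\mathsf e_j=(z-1)^j(z+1)^{n-j}$ for $0\le j\le n$. These form a basis of the polynomials of degree at most $n$, and we write $p=\sum_jh_j(p)\mathsf e_j$.

\begin{lemma}\label{lem:simplex}
\begin{enumerate}[(i)]
\item \emph{(Fam--Meditch \cite{fam}.)} The convex hull of $\bar\cS$ is the simplex with vertices $\mathsf e_j$.
\item The midpoint of $\mathsf e_i$ and $\mathsf e_j$ lies in $\bar\cS$ if and only if $|i-j|\le2$.
\item If $\cN$ is linear and $e^{t\cN}\cS\subset\cS$ for all real $t$, then $\cN=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each real irreducible factor of $p\in\bar\cS$ is a convex combination of $z\pm1$, or of $(z-1)^2$, $z^2-1$ and $(z+1)^2$. Multiply these out, and note that $\mathsf e_j\in\bar\cS$.

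(ii) For $j>i$, the roots other than $\pm1$ solve $\zeta^{j-i}=-1$, where $\zeta=(z-1)/(z+1)$. All solutions have $\re\zeta\le0$ exactly when $j-i\le2$.

(iii) The maps $e^{t\cN}$ permute the vertices of the simplex. By continuity in $t$, they fix each one.
\end{proof}

\begin{lemma}\label{lem:boundary}
The function $\mu$ tends to infinity at the boundary of $\cS$. Suppose the roots $\lambda$ of $p^0\in\bar\cS$ on the unit circle are simple. For $p$ near $p^0$, let $\lambda(p)$ be the root near $\lambda$, and put $\eta_\lambda(p)=1-|\lambda(p)|^2$. Then, for $p\in\cS$ near $p^0$,
\[
\mu(p)=a(p)+\sum_\lambda\frac{a_\lambda(p)}{\eta_\lambda(p)},\qquad a_\lambda(p^0)=\frac{\psi(\lambda)}{|(p^0)'(\lambda)|^2},
\]
where $a$ and the $a_\lambda$ are smooth, possibly complex, functions near $p^0$. The same holds for $\chi$, with $\phi$ in place of $\psi$.
\end{lemma}
\begin{proof}
The first claim is Fatou's lemma. For the second, write $\mu(p)=\frac1{2\pi i}\oint\frac{\psi(z)\,dz}{zp(z)p(1/z)}$ and move the contour to a fixed, slightly smaller circle. The new integral is smooth in $p$. At a crossed pole $z=\lambda(p)$ we have $p(\bar z)=0$ and $1/z-\bar z=\eta_\lambda/z$. Hence $zp(1/z)$ is $\eta_\lambda$ times the divided difference of $p$ at $1/z$ and $\bar z$. That divided difference is smooth in $p$ and equals $\overline{(p^0)'(\lambda)}$ at $p^0$. This gives the stated residue.
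\end{proof}

We record one consequence. Since $p(1)=2^nh_0$, the relative interior of $\bar\cS\cap\{h_0=0\}$ consists of the products $(z-1)q$ with $q$ stable. On it, $q(1)=2^{n-1}h_1$. The situation at $z=-1$ is symmetric. As $p\in\cS$ approaches a point in the relative interior of $\bar\cS\cap\{h_0=0\}$ or of $\bar\cS\cap\{h_n=0\}$, the lemma gives, respectively,
\begin{equation}\label{eq:facet}
4^nh_0h_1\mu\to\psi(1),\qquad 4^nh_nh_{n-1}\mu\to\psi(-1).
\end{equation}

\subsection{Proof of part (a)}
Suppose $M_\theta=M_{\hat\theta}$, and take a slice that is controllable for both systems. Hats denote quantities of the second system.

The sets $\{c:p_c\in\cS\}$ and $\{c:\hat p_c\in\cS\}$ are open and connected, and both contain $0$. On their intersection $\mu(p_c)=\hat\mu(\hat p_c)$. Both functions blow up at their boundaries, so the intersection is relatively closed in each set. The sets therefore coincide.

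It follows that the affine bijection $\Phi:p_c\mapsto\hat p_c$ maps $\cS$ onto itself. By Lemma~\ref{lem:simplex}, $\Phi\mathsf e_j=\mathsf e_{\sigma(j)}$, where $\sigma$ is an automorphism of the graph on $\{0,\dots,n\}$ that joins indices at distance one or two.

Some endpoint $i\in\{0,n\}$ is mapped to an endpoint. For $n\le2$ this follows by counting. For $n\ge3$, the endpoints are the only vertices of degree two. Compare \eqref{eq:facet} for $\mu=\hat\mu\circ\Phi$ on the facet $h_i=0$. Distinct remaining coordinates are not proportional on an open part of this facet. Hence $\sigma$ maps the index at distance one from $i$ to the index at distance one from $\sigma(i)$, and
\begin{equation}\label{eq:weights}
\psi(z_i)=\hat\psi(z_{\sigma(i)}),\qquad\text{where }z_0=1,\ z_n=-1 .
\end{equation}
Now $j+2$ is the only neighbor of $j$ outside $\{0,\dots,j+1\}$, and the same holds from the other end. By induction, $\sigma$ is the identity or the reversal.

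The reversal would mean $\hat p_c(z)=(-1)^np_c(-z)$. Then $(\hat L,\hat b)=(-L,-b)$ and $\hat\phi(z)=\phi(-z)$. Equation \eqref{eq:weights} would give $(1-\beta)^2=(1+\beta)^2$, which is false. Thus $(\hat L,\hat b)=(L,b)$ on a dense set of slices, and so $\hat\theta=\theta$. \qed

\subsection{Proof of part (b)}
Dots denote derivatives in the direction $\dot\theta$, with $K,v,c$ fixed. The map $p_c\mapsto\dot p_c$ is affine. It extends uniquely to a linear map $\cN$ on polynomials of degree at most $n$. Its values have degree less than $n$, so $e^{t\cN}$ preserves monic polynomials.

In both (b) and (c), it suffices to show that identical vanishing forces $\cN=0$ on each slice. Indeed, \eqref{eq:markov} then shows that every $L^jb$ has derivative zero. By controllability, $\dot b=0$ and $\dot L=0$. As the slices are dense, $\dot\theta=0$.

The derivative of \eqref{eq:mu} at $p=p_c$ is
\begin{equation}\label{eq:mudot}
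\dot\mu(p):=\int\frac{\dot\psi}{|p|^2}+D\mu(p)[\cN p],
\end{equation}
and the first term is $O(\mu(p))$. If $\dot\mu\equiv0$, then $\frac d{dt}\log\mu(e^{t\cN}p)$ is bounded while the trajectory lies in $\cS$. The trajectory cannot reach the boundary in finite positive or negative time. Lemma~\ref{lem:simplex}(iii) gives $\cN=0$. \qed

\subsection{Proof of part (c)}
Let $n\ge3$ and suppose $\Gamma_\theta\dot\theta\equiv0$.

\emph{The mirror on polynomials.} Let $p=p_c\in\cS$, $K'=K+vc^\top$ and $h=v^\top H_{K'}v$. The mirror of $K'$ along $v$ lies in the same slice. Its polynomial is $p^\dagger=p+2v^\top C_{K'}y/h\in\cS$.

Take the homogeneous quadratic part of \eqref{eq:adv} for the gain $K'$, extended to Hermitian forms. Evaluate it at $x=y(z)$ and $\ell=vp(z)$, with $|z|=1$. Then $u=Ky+vp_0$ and $\beta(Ax+Bu)=zx$, so the two value terms cancel. What remains is a relation familiar from spectral factorization \cite{wilson}:
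\begin{equation}\label{eq:wilson}
\re(\bar p\,p^\dagger)=\phi/h\quad\text{on the unit circle.}
\end{equation}
The ratios $p^\dagger/p$ and $p/p^\dagger$ are analytic outside the open disc and equal one at infinity. Dividing \eqref{eq:wilson} by $|p|^2$ or $|p^\dagger|^2$ and averaging gives $\chi(p)=\chi(p^\dagger)=h$.

Write $v^\dagger=\varkappa v$. The step cost is quadratic in the offset, so $\varkappa^2\mu(p^\dagger)=\mu(p)$. Our hypothesis says that $\varkappa^2\dot\mu(p^\dagger)=\dot\mu(p)$. Consequently
\begin{equation}\label{eq:invariant}
F(p^\dagger)=F(p),\qquad F:=\frac{\dot\mu}{\mu\chi}.
\end{equation}

\emph{Limits of the mirror.} Let $u_\omega=z^2-2z\cos\omega+1$, with $0<\omega<\pi$. We claim that, for stable $q$ of the appropriate degree,
\begin{equation}\label{eq:limits}
p\to(z-1)q\ \Longrightarrow\ p^\dagger\to(z+1)q,\qquad p\to u_\omega q\ \Longrightarrow\ p^\dagger\to(z^2-1)q .
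\end{equation}
Write the limit of $p$ as $uq$, and let $f^\#(z)=z^{\deg f}f(1/z)$. The set $\cS$ is bounded and $h=\chi(p)\to\infty$. By \eqref{eq:wilson}, every limit point $p^1$ of $p^\dagger$ satisfies
\[
u^\#q^\#p^1+uq\,(p^1)^\#=0 .
\]
Since $u^\#q^\#$ has no root in the open disc, $p^1=u^1q$ with $u^1$ monic, and $u^\#u^1+u(u^1)^\#=0$. If $u=z-1$, then $u^\#=-u$, which forces $u^1=z+1$. If $u=u_\omega$, then $u^\#=u$, which forces $u^1=z^2-1$.

\emph{Limits of $F$.} For a root $\lambda$ of $p$ on the circle, put
\[
E_\lambda(p)=\re\big[(\cN p)(\lambda)\,\overline{\lambda p'(\lambda)}\big].
\]
At a simple root, $D\eta_\lambda(p)[\cN p]=2E_\lambda(p)/|p'(\lambda)|^2$. Differentiate the expansion in Lemma~\ref{lem:boundary} and use \eqref{eq:mudot}. As $p\to p^0$,
\[
\dot\mu(p)=-\sum_\lambda\frac{2\psi(\lambda)E_\lambda(p^0)+o(1)}{|(p^0)'(\lambda)|^4\,\eta_\lambda(p)^2}.
\]
Both $\mu$ and $\chi$ have order $\sum_\lambda1/\eta_\lambda$. Thus $F\to0$ if all the $E_\lambda(p^0)$ vanish. If the roots of $p^0$ on the circle are one real root ($\iota=1$) or one conjugate pair ($\iota=2$), then
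\begin{equation}\label{eq:Flimit}
F(p)\to-\frac{2E_\lambda(p^0)}{\iota\,\phi(\lambda)} .
\end{equation}

\emph{Constraints on $\cN$.} We use the following fact twice. If real linear forms satisfy $f_1g_2=f_2g_1$ and $g_1,g_2$ are independent, then $(f_1,f_2)$ is a constant multiple of $(g_1,g_2)$.

Combining \eqref{eq:invariant}, the first limit in \eqref{eq:limits}, and \eqref{eq:Flimit} gives
\[
\frac{\cN[(z-1)q](1)\;q(1)}{\phi(1)}=-\frac{\cN[(z+1)q](-1)\;q(-1)}{\phi(-1)} .
\]
Both sides are quadratic forms in $q$, so the identity extends from stable $q$ to all $q$ of degree at most $n-1$. Hence, for a constant $\kappa$,
\begin{equation}\label{eq:real}
\cN[(z-1)q](1)=\kappa\phi(1)q(-1),\qquad \cN[(z+1)q](-1)=-\kappa\phi(-1)q(1).
\end{equation}
In particular $E_{\pm1}((z^2-1)q)=0$. The second limit in \eqref{eq:limits} then gives $E_\lambda(u_\omega q)=0$ for $\lambda=e^{i\omega}$. Since $u_\omega'(\lambda)=2i\sin\omega$, this says that
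\[
\im\big[\cN[u_\omega q](\lambda)\,\overline{\lambda q(\lambda)}\big]=0\qquad(\deg q\le n-2).
\]
As $n\ge3$, the real and imaginary parts of $\lambda q(\lambda)$ are independent forms in $q$. Therefore
\begin{equation}\label{eq:complex}
\cN[u_\omega q](\lambda)=\rho(\omega)\lambda q(\lambda)
\end{equation}
for a real number $\rho(\omega)$. Taking $q=1$ shows that $\rho$ extends smoothly to $[0,\pi]$. Taking $q=z-1$ and letting $\omega\to0$ gives $\cN[(z-1)^3](1)=0$. By \eqref{eq:real} this value is $4\kappa\phi(1)$, so $\kappa=0$.

\emph{The flow preserves $\cS$.} Let $p^t=e^{t\cN}p$. By \eqref{eq:real} with $\kappa=0$, the flow preserves the hyperplanes $p(\pm1)=0$. Put $w(\omega)=\rho(\omega)/(2\sin\omega)$. By \eqref{eq:complex}, the expression
\[
(\cN p)(\lambda)+iw(\omega)\lambda p'(\lambda)
\]
vanishes whenever $p(\lambda)=0$. It is thus a real-linear function of $p(\lambda)$, depending continuously on $\omega\in(0,\pi)$. Along a local solution of $d\omega/dt=w(\omega)$, the quantity $p^t(e^{i\omega(t)})$ consequently obeys a homogeneous linear differential equation. If it is zero at one time, it is zero at nearby times.

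The set of times at which $p^t$ has a root on the circle is therefore open. It is also closed, so it is empty when $p\in\cS$. Lemma~\ref{lem:simplex}(iii) gives $\cN=0$. \qed

\section{Proof of the lower bound}\label{app:lower}
We restrict to a line of systems with parameter $\tau$. We show that a query distinguishes nearby values of $\tau$ well only near a bounded number of points. We then bound how quickly an algorithm can move these points towards the true value.

\subsection{A line of systems}
Let $P=P_{K^\opt}$ and $F=A+BK^\opt$. By controllability there is $y\perp B$ with $y^\top F\ne0$. Put $S=By^\top-yB^\top$, and consider the systems
\[
(A+\tau P^{-1}SF,\ B),\qquad \tau\in I=[-\tau_0,\tau_0].
\]
Dots now denote derivatives in $\tau$. At $\tau=0$ and fixed $K=K^\opt$, the Lyapunov equation gives $\dot P_K=0$, because $F^\top SF$ is skew. Hence $\dot C_K=\gamma\norm B^2y^\top F\ne0$. The optimal gain has derivative $-H_K^{-1}\dot C_K\neq0$.

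We take $\tau_0\le1/2$ small enough that these systems are controllable, lie in the given neighborhood, are stabilized by all of $\mathcal K$, and satisfy
\begin{equation}\label{eq:sep}
\norm{K^\opt_\tau-K^\opt_{\tau'}}\ge c|\tau-\tau'| .
\end{equation}
We write $X\lesssim Y$ if $X\le s^CY$, with $C$ independent of $\tau$ and of the query. Since $s\ge2$, this notation absorbs constants.

\subsection{Information in one query}
Fix a query $(\pi_1,\pi_2)$, with gains $K_1,K_2$. Put $V=V_{\pi_1}$ and $W=V_{\pi_2}-V_{\pi_1}$. The answer is equivalent to $(V(x_0),W(x_0))$.

\begin{lemma}\label{lem:constant}
If $\tau_0$ is small enough, then $\norm{\dot W}\lesssim\norm{W^\circ}+\norm{\dot W^\circ}$.
\end{lemma}
\begin{proof}
Let $\cT=\cT_{\pi_2}$. By \eqref{eq:adv}, $\cT W=\ell_1\ell_2$ for affine functions $\ell_i=a_i^\top x+b_i$. Here $\ell_1=\pi_2-\pi_1$ does not depend on $\tau$, and $a_2=H_{K_1}a_1+2C_{K_1}^\top$.

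The operators $\cT$, $\cT^{-1}$ and $\dot\cT$ have norm $\lesssim1$. Also, $\cT$ maps constants to constants and $\dot\cT$ annihilates them. Thus $\cT\dot W=\ell_1\dot\ell_2-\dot\cT W^\circ$. Reading off the nonconstant coefficients of $\ell_1\ell_2$ and $\ell_1\dot\ell_2$ gives
\[
E:=\norm{a_1}(\norm{a_2}+\norm{\dot a_2})+\norm{b_1a_2+b_2a_1}+\norm{b_1\dot a_2+\dot b_2a_1}\lesssim\norm{W^\circ}+\norm{\dot W^\circ}.
\]
It remains to show that the constant coefficient of $\ell_1\dot\ell_2$ satisfies $|b_1\dot b_2|\lesssim E$.

At $\tau=0$, if $a_1=a_2=0$, then $C_{K_1}=0$. In that case $K_1=K^\opt$ and $\dot a_2=2\dot C_{K_1}^\top\ne0$. These vectors do not depend on the offsets. By compactness of $\mathcal K^2$, for small $\tau_0$ we have $\norm{a_1}+\norm{a_2}+\norm{\dot a_2}\ge c_0>0$ for all queries and all $\tau\in I$.

Choose $\eta=s^{-C}$ so that $\eta(|b_1|+|b_2|+|\dot b_2|)\le c_0/4$. If $\norm{a_1}<\eta|b_1|$, then
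\[
E\ge|b_1|\big(\norm{a_2}+\norm{\dot a_2}-\eta|b_2|-\eta|\dot b_2|\big)\ge c_0|b_1|/2,
\]
which suffices because $|\dot b_2|\lesssim1$. Otherwise,
\[
|b_1\dot b_2|\le\eta^{-1}\norm{\dot b_2a_1}\le\eta^{-1}(E+|b_1|\norm{\dot a_2})\le(\eta^{-1}+\eta^{-2})E.\qedhere
\]
\end{proof}

If $W^\circ=0$ for all $\tau$, the lemma shows that $W$ is a constant independent of $\tau$. For such queries we replace $W$ by the first coordinate of $x$. This only strengthens the oracle.

\begin{lemma}\label{lem:minor}
The largest norm $\sigma$ of a $2\times2$ minor of the polynomial matrix $[\nabla V,\nabla W]$ satisfies $\norm{W^\circ}\lesssim\sigma$.
\end{lemma}
\begin{proof}
Write $\nabla V=2(P_{K_1}x+q)$ and $\nabla W=2(Xx+y)$. The substitution $\xi=P_{K_1}x+q$ and its inverse have norm $\lesssim1$ on $\cP$. The linear map sending $(Y,y')$ to the minors of $[\xi,Y\xi+y']$ has kernel $\{(\kappa I,0):\kappa\in\bbR\}$. Apply this with $Y=XP_{K_1}^{-1}$ and $y'=y-Yq$. For some $\kappa$ we obtain
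\[
\norm{X-\kappa P_{K_1}}+\norm{y-\kappa q}\lesssim\sigma .
\]
Since $n\ge3$ and $k=1$, there is a unit vector $x$ with $K_1x=K_2x=0$. Define $\Lambda(Z)=x^\top(Z-\gamma A_\tau^\top ZA_\tau)x$, where $A_\tau$ is the current system matrix. The Lyapunov equations give $\Lambda(P_{K_1})=\Lambda(P_{K_2})=x^\top Qx$. Thus $\Lambda(X)=0$, which also holds for a replaced $W$. It follows that $|\kappa|\,x^\top Qx=|\Lambda(X-\kappa P_{K_1})|\lesssim\sigma$, and the lemma is proved.
\end{proof}

The next estimate follows the method of \cite{np}.

\begin{lemma}\label{lem:tv}
Let $f,\tilde f\in\cP^2$ satisfy $\norm{f_1^\circ},\norm{f_2^\circ}\le1$ and $\norm{\tilde f-f}\le\eta$. Suppose that a $2\times2$ minor of $Df$ has norm $\sigma>0$. Then the laws of $f(x_0)$ and $\tilde f(x_0)$ are within $C(\eta/\sigma^2)^{1/5}$ in total variation.
\end{lemma}
\begin{proof}
We have $\sigma=O(1)$, and may assume that $\eta/\sigma^2$ is small. Let $f^t=f+t(\tilde f-f)$. Let $G_t$ be the chosen $2\times2$ block of its Jacobian, and put $\Delta_t=\det G_t$. Then $\norm{\Delta_t}\ge\sigma/2$ for $0\le t\le1$. For $0<\varrho\le\sigma$, set $w_t=\Delta_t^2/(\Delta_t^2+\varrho^2)$.

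The Carbery--Wright inequality \cite{cw} states that $\bbP(|\Delta(x_0)|\le u)\le C(u/\norm\Delta)^{1/2}$ for nonzero $\Delta\in\cP$. Hence
\[
\bbE(1-w_t)\le\int_0^1\bbP(|\Delta_t|\le\varrho y^{-1/2})\,dy\le C\sqrt{\varrho/\sigma}.
\]
Define a smooth vector field in the two chosen coordinates by $U_t=\frac{\Delta_t}{\Delta_t^2+\varrho^2}\adj(G_t)(\tilde f-f)$. It satisfies $Df^t\,U_t=w_t(\tilde f-f)$. For a smooth, compactly supported $\varphi$ with $|\varphi|\le1$,
\[
\frac d{dt}\bbE[w_t\,\varphi(f^t)]=\bbE[U_t^\top\nabla(\varphi\circ f^t)]+\bbE[\varphi(f^t)\,\partial_tw_t].
\]
The quantities $U_t$, $\operatorname{div}U_t$ and $\partial_tw_t$ are bounded by $\eta/\varrho^2$ times a fixed polynomial in $\norm x$. After Gaussian integration by parts, the derivative is therefore $O(\eta/\varrho^2)$. The total variation distance is thus $O(\eta/\varrho^2+\sqrt{\varrho/\sigma})$. Take $\varrho=\sigma(\eta/\sigma^2)^{2/5}$.
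\end{proof}

\begin{proposition}\label{prop:query}
For each query there is a set $Z\subset\bbR$ with $|Z|\le C$ such that the laws $\mathsf Q_\tau$ of its answer satisfy
\[
\TV(\mathsf Q_\tau,\mathsf Q_{\tau+u})\lesssim\sum_{z\in Z}\min\Big\{1,\frac u{|\tau-z|}\Big\}^{1/5}\qquad(u>0,\ \ \tau,\tau+u\in I).
\]
\end{proposition}
\begin{proof}
The coefficients of $W^\circ$ are rational functions of $\tau$ of bounded degree. Consider those that are not identically zero. Let $Z$ consist of the real parts of their zeros and poles, together with $\pm\tau_0$. Put $d(\tau)=\operatorname{dist}(\tau,Z)\le1$. The claim is trivial unless $u\le d(\tau)/2$, and then $W_\tau^\circ\ne0$.

Logarithmic differentiation of each coefficient gives $\norm{\dot W^\circ}\le C\norm{W^\circ}/d$. By Gr\"onwall's inequality, $\norm{W^\circ}$ changes by at most a constant factor on $[\tau,\tau+u]$. Lemma~\ref{lem:constant} now gives
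\[
\norm{W_{\tau+u}-W_\tau}\lesssim\norm{W_\tau^\circ}\,u/d(\tau).
\]
Also $\norm{V_{\tau+u}-V_\tau}\lesssim u$ and $1\lesssim\norm{V_\tau^\circ}\lesssim1$. Divide the two coordinates of both answers by $\norm{V^\circ_\tau}$ and $\norm{W^\circ_\tau}$. This does not change total variation. By Lemma~\ref{lem:minor}, Lemma~\ref{lem:tv} applies with $1\lesssim\sigma$ and $\eta\lesssim u/d(\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Draw $\tau$ uniformly from $I$, and condition on the internal randomness of the algorithm. Let $\mathsf P^t_\tau$ be the law of the answers in the first $t$ iterations. For $u>0$, put
\[
\omega_t(u)=\bbE\,\TV(\mathsf P^t_\tau,\mathsf P^t_{\tau+u}),
\]
where the distance is taken to be one if $\tau+u\notin I$.

Let $z$ be any real function of these answers. Replacing $\mathsf P^t_\tau$ by $\mathsf P^t_{\tau+u}$ and shifting the variable of integration gives $\bbP(\tau+u>z)\le\bbP(\tau>z)+\omega_t(u)$. Apply this with $z+u$ and $2u$ to obtain
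\begin{equation}\label{eq:ball}
\bbP(|\tau-z|<u)\le\omega_t(2u).
\end{equation}

We prove by induction that $\omega_t(u)\le\Lambda_tu^{1/10}$ for all $u>0$, where $\Lambda_t=|I|^{-1/10}(ms^C)^t$. For $t=0$, we have $\omega_0(u)=\min\{1,u/|I|\}$. If the bound holds at $t$, then \eqref{eq:ball} gives
\[
\bbE\min\Big\{1,\frac u{|\tau-z|}\Big\}^{1/5}=\int_0^1\bbP(|\tau-z|<uy^{-5})\,dy\le2\Lambda_t(2u)^{1/10}.
\]
The $m$ queries of iteration $t+1$, and their sets $Z$, are functions of the earlier answers. Given those answers and $\tau$, the new answers are independent. The chain inequality for total variation and Proposition~\ref{prop:query} give
\[
\omega_{t+1}(u)-\omega_t(u)\lesssim m\Lambda_tu^{1/10},
\]
which completes the induction.

Let $z\in I$ be such that $K^\opt_z$ is nearest to the output gain. By \eqref{eq:growth} and \eqref{eq:sep}, the gap is at least $c(\tau-z)^2$. By \eqref{eq:ball}, $|\tau-z|\ge\frac12(2\Lambda_T)^{-10}$ with probability at least $1/2$. On this event the gap is at least $(ms)^{-CT}$, after enlarging $C$. Finally, average over the internal randomness and fix a value of $\tau$ for which the probability is at least $1/2$. \qed

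\section{The model-free variant}\label{app:free}
We prove Theorem~\ref{thm:free}. The method is gradient descent followed by finite-difference Newton steps. It relies on the vanishing of all sample gradients at the optimum, as do other stochastic Newton methods \cite{meng}.

Regard $\pi$ as a vector, omitting $g$ if $x^*=0$, and let $b_i$ be the coordinate vectors. Put $D=\norm{\pi-\pi^\opt}$ and $\Delta=J(\pi)-J^\opt$. The sublevel sets of $J$ are bounded by \eqref{eq:growth}. On them $P_K$ is bounded, so a limit of their gains is stable by Lyapunov's criterion. Hence they are compact. By \eqref{eq:growth}, $D^2=O(\Delta)$ and $\mathcal H:=\nabla^2J(\pi^\opt)\succ0$. We also use gradient dominance, $\Delta\le C\norm{\nabla J}^2$ \cite[Proposition 1]{rzl}. It transfers to our coordinates because $\nabla_{\tilde K}J=(\nabla_gJ)(x^*)^\top$.

\emph{Gradient estimates.} Let the $i$th coordinate of $G_h(\pi)$ be a mini-batch average of $(V_{\pi+hb_i}(x_0)-V_\pi(x_0))/h$. Since $\pi^\opt$ minimizes every $V_\pi(x)$, this quotient is a polynomial in $x_0$ with coefficients $O(D+h)$. Its mean is $\partial_iJ+O(h)$. Put $a=\log(eT/\delta)/\sqrt m$, which is as small as we wish if $C$ is large. Use the exponential moment bound of Section~\ref{sec:proof} and a union bound over the $T$ iterations. With probability at least $1-\delta$, every estimate taken in a fixed small neighborhood of $\{J\le2J(\pi_0)\}$ satisfies
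\begin{equation}\label{eq:grad}
\norm{G_h(\pi)-\nabla J(\pi)}=O(aD+h).
\end{equation}

\emph{Gradient phase.} Iterate $\pi^+=\pi-\eta G_a(\pi)$ with a small constant step $\eta$. Smoothness and \eqref{eq:grad} give
\[
\Delta^+\le\Delta-\tfrac\eta2\norm{\nabla J}^2+\tfrac\eta2\norm{G_a-\nabla J}^2\le(1-c)\Delta+O(a^2).
\]
Fix a constant $\varrho_0>0$. For small $a$, the iterates stay in $\{J\le2J(\pi_0)\}$, and $D\le\varrho_0$ after a constant number of steps.

\emph{Newton phase.} Suppose that $D\le\varrho\le\varrho_0$, and take $h=\varrho^2$. In one iteration, estimate the gradient at $\pi$ and at every $\pi+\varrho b_i$. Let $\hat{\mathcal H}$ have columns $(G_h(\pi+\varrho b_i)-G_h(\pi))/\varrho$. By \eqref{eq:grad},
\[
\hat{\mathcal H}=\mathcal H+O(\varrho+a),\qquad G_h(\pi)=\mathcal H(\pi-\pi^\opt)+O((\varrho+a)\varrho).
\]
For small $\varrho_0$ and $a$, the update $\pi^+=\pi-\hat{\mathcal H}^{-1}G_h(\pi)$ therefore satisfies
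\[
D^+\le\varrho^+:=C_1\max\{\varrho,a\}\varrho .
\]
The method continues with $\varrho^+$ in place of $\varrho$. Take $C_1$ large enough that $\Delta\le(C_1D)^2$ near the optimum. Then choose $\varrho_0\le1/(eC_1)$, and finally $C\ge C_1$ large.

Each step either squares $C_1\varrho$ or multiplies it by $C_1a\le\alpha$. Either $\lceil\log_2\log(e/\ep)\rceil$ steps of the first kind, or $\lceil\log(1/\ep)/(2\log(1/\alpha))\rceil$ steps of the second, give $(C_1\varrho)^2\le\ep$. All queries are within $O(a+\varrho_0)$ of $\{J\le2J(\pi_0)\}$, so they lie in $\{J\le10J(\pi_0)\}$. \qed

\end{appendices}
\end{document}
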